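# The Shortest Valid Confidence Intervals for Matching-Adjusted Indirect Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching-adjusted indirect comparison (MAIC) compares a treatment for which individual patient-level data (IPD) are available with one known only through aggregate data (AGD). Its variance depends on the covariance between outcomes and baseline covariates in the AGD trial, which is rarely published. Existing confidence intervals either ignore this covariance or bound it. In this paper we ask how short a valid interval can be. We find the exact asymptotic answer at every distribution in the model, among all interval procedures, and construct an interval that attains it. Consider an unanchored comparison with the active arm of a two-arm trial. Under a checkable condition, it is optimal to discard that arm's baseline table and match to the control arm, and the resulting interval is asymptotically exact. For anchored comparisons and single-arm AGD trials, with all reported covariate features matched, no interval of root-$N$ length is exact outside a degenerate case.

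## 1. Introduction

A trial report usually contains one table of baseline covariates by arm and another of outcomes by arm. MAIC (Signorovitch et al., 2010) uses the first table to reweight IPD from a different trial, and compares the reweighted outcomes with the second. The two tables describe the same patients, so their sampling errors are correlated. The report does not say how.

Cheng, Ayyagari and Signorovitch (2020) derived the influence function of MAIC and isolated this missing covariance. They proposed two variance estimators that omit it, $\hat\sigma^2_{fo}$ and $\hat\sigma^2_{po}$, and a third, $\hat\sigma^2_{cs}$, that bounds it by the Cauchy–Schwarz inequality. Roma et al. (2026) recently constructed an augmented MAIC estimator that is efficient when the AGD are treated as fixed. For random AGD they use the same three strategies, and note that the first two need not be conservative. Hu et al. (2022) give efficiency bounds for combining IPD with random summaries, assuming that the covariance matrix of the summaries can be estimated. Pooled and arm-by-arm matching have been compared by simulation (Petto et al., 2019).

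The closest work outside this literature is by Cocci and Plagborg-Møller (2021). For moments with unknown correlations, they choose the asymptotically linear estimator with the smallest worst-case variance, and they find that it discards some moments. Vohra (2024) and Cha, Sasaki and Tan (2026) extend their standard error bounds. We take our criterion for selecting an estimator from that work. It leaves open whether a procedure of another form could be valid everywhere and yet shorter when the true covariance is favorable.

We show that it cannot. The shortest valid length is determined by the least favorable covariance, *whether or not that covariance is the true one*. The bound applies to every interval computed from the IPD and the published summaries, and it is attained. For discrete outcomes it depends on a sharp set of covariances that improves on the Cauchy–Schwarz ellipsoid. The solution also shows which arm to match, what assumption makes the usual pooled matching optimal, and when exact coverage is possible.

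Sections 2.1 and 2.2 describe the model and what it identifies. Section 2.3 constructs the interval, and Section 2.4 gives the lower bound. Sections 2.5 and 2.6 treat the matching target and exact coverage. Section 3 contains a numerical example and Section 4 a discussion. Proofs are in Appendix B.

## 2. Method

### 2.1. Problem Setup and Notation

The IPD are $n_1$ iid copies of $(X,Z,Y)\sim Q_1$. The covariate vector $X$ has law $F$. The treatment $Z\in\{0,1\}$ is independent of $X$, with known $\pi=\Pr(Z=1)>0$.

The AGD trial has arms $z\in\mathcal Z$. Here $\mathcal Z=\{0,2\}$ if there is a control arm and $\mathcal Z=\{2\}$ otherwise. Arm $z$ consists of $n_z$ iid copies of $(X,Y)\sim Q_z$, and the covariate law in each arm is $G$. All samples are independent.

The index $z$ runs over $\mathcal Z$ and the index $j$ over $\{1\}\cup\mathcal Z$. With $N=\sum_jn_j$, we assume $n_j/N\to\rho_j>0$. We write $\rho=\sum_z\rho_z$ and $P=(Q_j)_j$.

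For each AGD arm we observe only $n_z$ and the sample mean of $W=(U,v(Y))$. The vector $U$ consists of the reported functions of $X$, including $X$ itself. For example, it contains squares when covariate variances are reported. We consider two types of outcome.

- **(C)** $Y$ is continuous and its mean and variance are reported, so $v(Y)=(Y,Y^2)$.
- **(D)** $Y$ takes values in a known finite set and its frequencies are reported, so $v(Y)$ lists the indicators of all values but one. This includes binary outcomes.

In both cases $Y$ is an affine function of $v(Y)$. The model $\mathcal P$ consists of all $P$ satisfying the following assumptions.

**Assumption 2.1.** $X$ and $Y$ are bounded in every sample. The bounds may depend on $P$.

**Assumption 2.2.** Trial assignment is logistic: $\omega=dG/dF$ exists and $\log\omega$ is affine in $X$.

**Assumption 2.3.** After a fixed ordering of coordinates, $W$ takes values in $\mathbb Z^{l_1}\times\mathbb R^{l_2}$. Under each $Q_z$:

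(a) the law of a sum of finitely many independent copies of $W$ dominates a positive multiple of the uniform law on a translate of $\{0,1\}^{l_1}\times[0,\delta]^{l_2}$, for some $\delta>0$;

(b) $E[\mathrm{Var}\{v(Y)\mid X\}]$ is nonsingular.

Assumption 2.3 holds for the usual table of binary covariates, continuous covariates and their squares, provided $(X,Y)$ has a density bounded below on a common box for every value of its discrete coordinates. Part (a) rules out arithmetic artifacts. For instance, the exact mean of a variable with values $0,1,\sqrt2$ would reveal its whole frequency table. If all reported features are matched, we include them in $X$, so that $U=X$.

Let $m_1(X)$ and $m_0(X)$ be the outcome regressions in the IPD arms. Let $\mu_z$ and $s_z^2$ be the mean and variance of $Y$ under $Q_z$. The target is
$$\Delta(P)=\theta-\sum_zc_z\mu_z,\qquad\theta=E_G\,m(X).$$
An *unanchored* comparison has $m=m_1$ and $(c_0,c_2)=(0,1)$. An *anchored* comparison has $\pi<1$, $m=m_1-m_0$ and $(c_0,c_2)=(-1,1)$. Under the corresponding assumptions of Cheng et al. (2020, Section 2.2), $\Delta$ is the effect of treatment 1 versus treatment 2 in the AGD population.

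Let $B_N(P,M)$ be the set of $\tilde P\in\mathcal P$ with $|d\tilde Q_j/dQ_j-1|\le MN^{-1/2}$ for all $j$. A sequence $P_N\in B_N(P,M)$, with $M$ fixed, is *local* at $P$. Its likelihood ratios have bounded second moments, so it is contiguous to $P$.

Fix $\alpha\in(0,1)$ and put $q=\Phi^{-1}(1-\alpha/2)$. Let $I_N$ be any closed interval computed from the observed data. It is *valid at $P$* if
$$\liminf_N\ \Pr{}_{P_N}\{\Delta(P_N)\in I_N\}\ge1-\alpha$$
for every local sequence at $P$. It is *exact at $P$* if the coverage tends to $1-\alpha$ along every such sequence. Its *asymptotic length at $P$* is
$$L(I,P)=\lim_{M\to\infty}\ \liminf_{N\to\infty}\ \sup_{\tilde P\in B_N(P,M)}E_{\tilde P}\min(N^{1/2}|I_N|,M).$$
If $N^{1/2}|I_N|$ converges in probability to a constant under $P$, then $L(I,P)$ equals that constant by contiguity.

### 2.2. Identification

Let $\nu=E_GU$, $\Sigma=\mathrm{Var}_G(U)$ and $\|y\|^2=y^\top\Sigma y$. Reweighting the IPD identifies $G$, and hence $\Sigma$. The missing quantity is $C(P)=(C_z)_z$, where
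$$C_z=\mathrm{Cov}_{Q_z}(U,Y).$$
We call $P'\in\mathcal P$ a *twin* of $P$ if it has the same $Q_1$, the same $G$, and the same $Ev(Y)$ in each AGD arm. Twins share the value of $\Delta$ and the population values of all reported summaries.

**Lemma 2.1.** *The closure of $\{C(P'):P'\text{ is a twin of }P\}$ is a product $\mathcal C=\prod_z\mathcal C_z$ of compact convex sets. Its interior contains $0$, and every interior point is attained by a twin. The support function $k_z(y)=\max_{C_z\in\mathcal C_z}y^\top C_z$ is*
$$k_z(y)=s_z\|y\|\ \text{ in case (C)},\qquad k_z(y)=\int_0^1G_y^{-1}(x)\,H_z^{-1}(x)\,dx\ \text{ in case (D)}.$$
*Here $G_y^{-1}$ is the quantile function of $y^\top(U-\nu)$ under $G$, and $H_z^{-1}$ is that of $Y$ under $Q_z$.*

The second formula is the Fréchet–Hoeffding bound. Aronow, Green and Lee (2014) used it in a similar way for the unidentified variance in randomized experiments.

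### 2.3. Estimation

Define the usual augmented outcomes
$$\Psi_1=m_1(X)+\frac{Z}{\pi}\{Y-m_1(X)\},\qquad\Psi_0=m_0(X)+\frac{1-Z}{1-\pi}\{Y-m_0(X)\}.$$
Let $\Psi=\Psi_1$ for an unanchored comparison and $\Psi=\Psi_1-\Psi_0$ for an anchored one.

To form $\hat\Psi_i$, split the IPD in half and use regressions fitted on the half that excludes patient $i$. We require the fits to be uniformly bounded and consistent in $L^2(F)$. Nearest-neighbor estimates have these properties at every $P$ (Stone, 1977).

Let $\hat\omega_i$ be the MAIC weights. They are log-affine in $X_i$, have mean one, and match the IPD mean of $X$ to a *matching target*. The target may be any $N^{1/2}$-consistent estimate of $E_GX$, such as the pooled AGD mean. Put $\hat\theta=n_1^{-1}\sum_i\hat\omega_i\hat\Psi_i$ and $\hat\nu=n_1^{-1}\sum_i\hat\omega_iU_i$. Up to normalization, $\hat\theta$ is the estimator of Roma et al. (2026).

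For vectors $a=(a_z)_z$, consider
$$\hat\Delta_a=\hat\theta+\sum_za_z^\top(\bar U_z-\hat\nu)-\sum_zc_z\bar Y_z.\tag{1}$$
Write $\gamma=\sum_za_z$, and define
$$R_\gamma=\Psi-\theta-\gamma^\top(U-\nu),\qquad A(\gamma)=E_{Q_1}(\omega^2R_\gamma^2),$$
$$\Gamma=\{\gamma:E_{Q_1}(\omega R_\gamma X)=0\},\qquad\mathcal A=\Big\{a:\sum_za_z\in\Gamma\Big\}.$$
For $a\in\mathcal A$, the asymptotic variance of (1) will be shown to be
$$V(a,C)=\frac{A(\gamma)}{\rho_1}+\sum_z\frac{\|a_z\|^2-2c_za_z^\top C_z+c_z^2s_z^2}{\rho_z}.\tag{2}$$
Its maximum over $C\in\mathcal C$ is
$$\bar V(a)=\frac{A(\gamma)}{\rho_1}+\sum_z\frac{\|a_z\|^2+2k_z(-c_za_z)+c_z^2s_z^2}{\rho_z}.\tag{3}$$
This function is strictly convex and coercive. Let $a_*$ be its minimizer on $\mathcal A$, and put $\sigma_*^2(P)=\bar V(a_*)$.

Every ingredient of (3) can be estimated. We estimate $A$ and $\Gamma$ by IPD averages, $G$ by the weighted IPD, and $s_z$ and $H_z$ from the reported outcomes. Let $\hat a_*$ and $\hat\sigma_*^2$ be the solution and value of the resulting convex program. The proposed interval is
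$$I_*=\hat\Delta_{\hat a_*}\pm q\,\hat\sigma_*N^{-1/2}.$$

**Theorem 2.1.** *Let $P\in\mathcal P$, and suppose $\hat a\to a\in\mathcal A$ in probability under $P$. Along every local sequence at $P$,*
$$N^{1/2}\{\hat\Delta_{\hat a}-\Delta(P_N)\}\xrightarrow{d}\mathcal N\big(0,V(a,C(P))\big).$$
*Moreover, $\hat a_*\to a_*$ and $\hat\sigma_*\to\sigma_*(P)$ in probability. Hence $I_*$ is valid at every $P\in\mathcal P$, and $L(I_*,P)=2q\,\sigma_*(P)$.*

### 2.4. Lower Bound on the Length

If $C(P)$ were reported, Theorem 2.1 would give an exact interval based on the variance
$$\sigma^2_{\rm eff}(P)=\min_{a\in\mathcal A}V(a,C(P)).$$
Our main result shows that, without such a report, validity at one distribution forces a long interval at all of its twins.

**Theorem 2.2.** *Let $P$ and $P'$ be twins. If $I_N$ is valid at $P'$, then*
$$L(I,P)\ge2q\,\sigma_{\rm eff}(P').$$
*Furthermore, the supremum of $\sigma_{\rm eff}(P')$ over the twins of $P$ is $\sigma_*(P)$. Consequently, every interval that is valid on $\mathcal P$ satisfies*
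$$L(I,P)\ge2q\,\sigma_*(P)=L(I_*,P)\qquad\text{for every }P\in\mathcal P.$$

The competing interval need not be symmetric, centered at a regular estimator, or of asymptotically deterministic length.

The proof rests on two facts. First, the two tables provide a single draw from an approximately normal law. Second, the outcome means are unrestricted, so any apparent association between the errors in the two tables can be absorbed by a local shift of those means.

### 2.5. Choice of the Matching Target

When $U=X$, the set $\Gamma$ is the single point $\beta=\Sigma^{-1}\mathrm{Cov}_G\{X,m(X)\}$. We write $b=\|\beta\|$ for the standard deviation of the index $\beta^\top X$ in the AGD population.

Suppose $a_z=\lambda_z\beta$ with $\sum_z\lambda_z=1$. Matching to $\sum_z\lambda_z\bar X_z$ then makes the middle term of (1) vanish. Choosing such an $a$ therefore amounts to choosing the matching target. The pooled target has $\lambda_z=\rho_z/\rho$.

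The first corollary allows general $U$.

**Corollary 2.1.** *Consider an unanchored comparison with $\mathcal Z=\{0,2\}$. Let $\gamma_0$ minimize $A(\gamma)/\rho_1+\|\gamma\|^2/\rho_0$ on $\Gamma$. The plug-in Wald interval with $(a_0,a_2)=(\gamma_0,0)$ and variance*
$$\sigma^2_{\rm ctl}=\frac{A(\gamma_0)}{\rho_1}+\frac{\|\gamma_0\|^2}{\rho_0}+\frac{s_2^2}{\rho_2}$$
*is exact at every $P\in\mathcal P$. It has the shortest valid length at $P$ if and only if*
$$-(\rho_2/\rho_0)\,\Sigma\gamma_0\in\mathcal C_2.\tag{4}$$
*In case (C), condition (4) reads $\rho_2\|\gamma_0\|\le\rho_0s_2$.*

For $U=X$, this procedure matches to the control-arm means $\bar X_0$ and then subtracts the active-arm outcome $\bar Y_2$. The two terms are independent, so the missing covariance drops out.

With 1:1 allocation and a continuous outcome, (4) becomes $b\le s_2$. This holds, for example, whenever the two active treatments have equal outcome variances in the AGD population. With 1:1 allocation and a binary outcome, (4) holds if $\mu_2+\theta-m_1(X)\in[0,1]$ almost surely. Indeed, that function is then a possible regression for arm 2, and it has $C_2=-\Sigma\beta$. In these settings no use of the active arm's baseline table can shorten a valid interval.

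For continuous outcomes and $U=X$, the general solution is explicit.

**Corollary 2.2.** *In case (C), let $U=X$ and $b>0$. Let $x_*$ solve $\sum_z(\rho_zx_*-|c_z|s_z)_+=b$. The optimal target has $\lambda_z=(\rho_zx_*-|c_z|s_z)_+/b$, and*
$$\sigma_*^2=\frac{A(\beta)}{\rho_1}+\sum_z\frac{\max(\rho_zx_*,|c_z|s_z)^2}{\rho_z}.$$
*If every $\lambda_z$ is positive, the last sum equals $(b+\sum_z|c_z|s_z)^2/\rho$.*

In this setting pooled matching is optimal exactly when $|c_z|s_z/\rho_z$ is the same in all arms. That covers balanced anchored comparisons with equal variances. It excludes every unanchored comparison with a two-arm trial.

Investigators may be willing to assume that covariates predict outcomes similarly under the two active treatments. The slope of the arm 2 outcome on $\beta^\top X$ is $\beta^\top C_2/b^2$, and a lower bound on this slope changes the optimal target.

**Corollary 2.3.** *Consider an unanchored comparison with $\mathcal Z=\{0,2\}$ and $U=X$. Fix $\kappa\ge-\rho_2/\rho_0$, and let $\mathcal P_\kappa=\{P\in\mathcal P:\beta^\top C_2>\kappa b^2\}$. The plug-in Wald interval with*
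$$\lambda_2=\frac{\rho_2+\kappa\rho_0}{\rho},\qquad\sigma^2(\kappa)=\frac{A(\beta)}{\rho_1}+\frac{s_2^2-\kappa^2b^2}{\rho_2}+\frac{(1-\kappa)^2b^2}{\rho}$$
*is valid on $\mathcal P_\kappa$. Among intervals valid on $\mathcal P_\kappa$, it is shortest at every $P\in\mathcal P_\kappa$ for which $\kappa\Sigma\beta\in\mathcal C_2$.*

Matching to the active arm corresponds to $\kappa=1$, and matching to the control arm to $\kappa=-\rho_2/\rho_0$. Pooled matching corresponds to $\kappa=0$. It is thus the optimal choice when one assumes only that the prognostic index keeps its direction under the other treatment.

### 2.6. Exact Coverage

The exact interval in Corollary 2.1 relies on an arm whose outcome does not enter the estimand. Such an arm is also necessary.

**Theorem 2.3.** *Let $U=X$, and suppose that the comparison is anchored or that $\mathcal Z=\{2\}$. Let $P\in\mathcal P$ have $\beta\ne0$. If $I_N$ is exact at every twin of $P$, then $L(I,P)=\infty$.*

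In these designs, therefore, no bootstrap or variance estimator can give nominal coverage throughout the model with intervals of finite asymptotic length.

## 3. Numerical Illustration

We evaluate the asymptotic formulas for an unanchored comparison with $n_1=2n$, $\pi=1/2$ and $n_0=n_2=n$. There is one binary covariate, with prevalence $1/4$ under $F$ and $1/2$ under $G$, so $E_F\omega^2=4/3$. The outcome is continuous, with $b=0.6$, $\mathrm{Var}(Y\mid X,Z=1)=0.64$ and $s_2=1$. By Lemma 2.1, $\beta C_2$ ranges over $[-0.6,0.6]$.

All variances below are multiplied by $n$. The IPD contribute $0.853$ with augmentation and $1.093$ for the estimator of Cheng et al. (2020). The estimator $\hat\sigma^2_{fo}$ replaces the latter by $1.333$. The AGD contribute $1.18-\beta C_2$ under pooled matching and $1.36$ under control-arm matching.

*Table 1. Limiting behavior of nominal 95% intervals. The last column is the infimum over twins.*

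| Interval | Variance used | Relative length | Lowest coverage |
|---|---|---|---|
| Pooled, $\hat\sigma^2_{po}$ | 2.093 | 0.97 | 90.6% |
| Pooled, $\hat\sigma^2_{fo}$ | 2.333 | 1.03 | 92.3% |
| Pooled, $\hat\sigma^2_{cs}$ | 3.122 | 1.19 | 95.9% |
| Pooled, augmented, bound (3) | 2.633 | 1.09 | 95.0% |
| Control arm, augmented (optimal) | 2.213 | 1.00 | 95.0% (exact) |

Here the optimal interval is slightly shorter than the one based on $\hat\sigma^2_{fo}$, which is not valid. The last two rows isolate the gain from changing the matching target.

If the two treatments in fact share the same slope, reporting $C_2$ would allow a variance of $1.493$, or a relative length of $0.82$. By Theorem 2.2, no interval that is valid on $\mathcal P$ can recover any of that gain from the usual tables.

## 4. Discussion

The lower bound concerns intervals rather than point estimates. With equal slopes in Section 3, the pooled estimator of Cheng et al. has true variance $1.913$, below the $2.213$ of control-arm matching. The published data cannot establish that this favorable case holds. Reporting $C_z$, which is one number per covariate feature and arm, would reduce the attainable variance from $\sigma_*^2$ to $\sigma^2_{\rm eff}$.

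The results are first-order and assume a fixed number of covariates. We have not studied finite-sample performance. The logistic model is needed to recover $G$, so the intervals do not inherit the double robustness of the MAIC point estimator. The AGD arms are taken to be independent samples, and stratified randomization would require a separate analysis.

Our model places no restrictions on the AGD outcome laws beyond Assumptions 2.1 and 2.3. A known range for a continuous outcome would add restrictions. So would the anchoring assumption in case (D), because the transported effect must be compatible with the outcome range (see Roma et al., 2026). Under such restrictions $I_*$ remains valid, but our optimality and impossibility statements refer to the unrestricted model.

## Appendix A: Inferences on a Non-Linear Scale

Suppose an unanchored contrast $f(\theta)-f(\mu_2)$ is wanted, where $f$ is continuously differentiable with nonzero derivative. An example is the log odds ratio.

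Set $c_2=f'(\mu_2)/f'(\theta)$, which is estimable and is shared by twins. Along local sequences, the change in the contrast is $f'(\theta)$ times the change in $\theta-c_2\mu_2$, up to $o(N^{-1/2})$. The proofs of Theorems 2.1 and 2.2 use only such first-order expansions and allow any $c_2\neq0$.

Both theorems therefore hold with standard deviations multiplied by $|f'(\theta)|$. The estimator is $f\{\hat\theta+\sum_z\hat a_z^\top(\bar U_z-\hat\nu)\}-f(\bar Y_2)$.

## Appendix B: Proofs of Theorems

### B.1. Proof of Lemma 2.1

Let $\mathcal C_z$ be the set of values of $\mathrm{Cov}(U,Y)$ over bounded laws with covariate law $G$ and the given $Ev(Y)$, without imposing Assumption 2.3. It is convex because the means are fixed.

In case (C), Cauchy–Schwarz gives $C_z^\top\Sigma^{-1}C_z\le s_z^2$. Every such vector is attained by
$$Y=\mu_z+C_z^\top\Sigma^{-1}(U-\nu)+(s_z^2-C_z^\top\Sigma^{-1}C_z)^{1/2}\varepsilon,$$
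where $\varepsilon$ is an independent random sign. This ellipsoid has support function $s_z\|y\|$.

In case (D), the laws in question are the couplings of two fixed bounded marginals. They form a weakly compact set, so $\mathcal C_z$ is compact. The Fréchet–Hoeffding inequality gives its support function.

In both cases $k_z(y)>0$ for $y\ne0$. In case (D), this is because nondegenerate comonotone variables have positive covariance. Thus $0$ is interior.

Finally, let $Q_z^*$ be any of these laws and let $0<\epsilon\le1$. The mixture $(1-\epsilon)Q_z^*+\epsilon Q_z$ dominates $\epsilon Q_z$, so it satisfies Assumption 2.3. For part (b), use $E\,\mathrm{Var}(y^\top v\mid X)=\inf_fE\{y^\top v-f(X)\}^2$. Hence twins attain all points
$$(1-\epsilon)C^*+\epsilon C(P),\qquad C^*\in\mathcal C.\tag{5}$$
These points are dense in $\mathcal C$ and include its interior. ∎

### B.2. Proof of Theorem 2.1

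For $a\in\mathcal A$, define the bounded, mean-zero functions
$$\phi_1=\omega R_\gamma/\rho_1,\qquad\phi_z=\{a_z^\top(U-\nu)-c_z(Y-\mu_z)\}/\rho_z.$$
Then $V(a,C(P))=\sum_j\rho_jE_{Q_j}\phi_j^2$.

**Lemma B.1.** *For any local sequence $P_N=(Q_{j,N})_j$ at $P$,*
$$\Delta(P_N)-\Delta(P)=\sum_j\rho_jE_{Q_{j,N}}\phi_j+O(N^{-1}).$$

*Proof.* A subscript $N$ denotes a quantity under $P_N$, while $\Psi$ is kept at its value under $P$. Since $\pi$ is unchanged, $E_{Q_{1,N}}(\Psi\mid X)=m_N(X)$. Therefore
$$\theta_N-\theta-\gamma^\top(\nu_N-\nu)=E_{Q_{1,N}}(\omega_NR_\gamma).$$
The function $\ell_N=\log(\omega_N/\omega)$ is affine in $X$ and uniformly $O(N^{-1/2})$. Thus $\omega_N=\omega\{1+\ell_N+O(N^{-1})\}$.

Because $\gamma\in\Gamma$, we have $E_{Q_1}(\omega\ell_NR_\gamma)=0$. The same expectation under $Q_{1,N}$ is then $O(N^{-1})$. So the right side above equals $\rho_1E_{Q_{1,N}}\phi_1+O(N^{-1})$. Adding $\sum_z\{a_z^\top(\nu_N-\nu)-c_z(\mu_{z,N}-\mu_z)\}$ to both sides proves the lemma. ∎

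Now work under $P$. The equations for the weights set to zero the gradient of a smooth convex function whose limiting Hessian is nonsingular. A solution therefore exists with probability tending to one and is $N^{1/2}$-consistent, as in Theorem 2.1 of Cheng et al. (2020). It follows that $\hat\omega=\omega\{1+\hat\ell+O_p(N^{-1})\}$ uniformly, where $\hat\ell$ is affine in $X$ with $O_p(N^{-1/2})$ coefficients.

From (1),
$$\hat\Delta_a-\Delta(P)=\frac1{n_1}\sum_i\hat\omega_iR_{\gamma,i}+\frac1{n_1}\sum_i\hat\omega_i(\hat\Psi_i-\Psi_i)+\sum_z\rho_z\bar\phi_z,$$
where $\bar\phi_j$ is the average of $\phi_j$ in sample $j$. The first term is $\rho_1\bar\phi_1+O_p(N^{-1})$, because $\omega R_\gamma$ and $\omega R_\gamma X$ have mean zero.

In the second term, replacing $\hat\omega$ by $\omega$ costs $O_p(N^{-1/2})\,o_p(1)$. Given the other half of the sample, the summands $\omega_i(\hat\Psi_i-\Psi_i)$ in each half are iid with mean zero and variance $o_p(1)$. The second term is thus $o_p(N^{-1/2})$.

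Replacing $a$ by $\hat a$ also costs $o_p(N^{-1/2})$, since $\bar U_z-\hat\nu=O_p(N^{-1/2})$. We conclude that
$$\hat\Delta_{\hat a}-\Delta(P)=\sum_j\rho_j\bar\phi_j+o_p(N^{-1/2}).$$
By contiguity, this also holds under $P_N$. Lemma B.1 and the central limit theorem for bounded arrays give the stated limit.

The estimate of $\bar V$ is convex and converges pointwise in probability, hence locally uniformly. In case (D), pointwise convergence follows from convergence of the bounded quantile functions.

The constraint defining $\mathcal A$ can be solved for the $X$-coordinates of $a_2$ as an affine function of the remaining coordinates. The coefficients of this function are consistently estimated. The problem is then an unconstrained convex minimization with a strictly convex, coercive limit, so its minimizer and value converge (Newey and McFadden, 1994, Theorem 2.7).

Validity follows from $0<V(a_*,C(P))\le\sigma_*^2(P)$. ∎

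### B.3. Gaussian Approximation of the Aggregate Data

Let $\Omega_z=\mathrm{Var}_{Q_z}(W)$, which is nonsingular by Assumption 2.3(a). Let $S_z$ be the sum of $W$ in arm $z$, with an independent uniform $[0,1)$ variable added to each integer coordinate. Rounding down recovers the reported sum.

We may therefore regard $I_N$ as a function of the IPD and
$$\xi_z=N^{1/2}(S_z/n_z-E_{Q_z}W),\qquad z\in\mathcal Z,$$
defined arbitrarily at infeasible values. This function is the same for all twins.

The next lemma is a version of the classical local limit theorems of Gnedenko and Prokhorov. We prove it because we need arrays with both integer and continuous coordinates.

**Lemma B.2.** *Along a local sequence, $T_N=n_z^{-1/2}(S_z-n_zE_{Q_{z,N}}W)$ converges to $\mathcal N(0,\Omega_z)$ in total variation.*

*Proof.* For large $N$, Assumption 2.3(a) holds under $Q_{z,N}$ with fixed constants. Divide the sample into blocks of the length given by that assumption. Each block sum can be represented as a draw from the uniform law with a fixed positive probability, and from another law otherwise.

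With probability tending to one, the number of uniform blocks exceeds a fixed multiple of $n_z$. Condition on which blocks these are. Their sum, together with the added uniform variables, is independent of the other blocks and has independent coordinates. Each coordinate has a unimodal density with maximum $O(n_z^{-1/2})$.

Translating a unimodal density by $y$ moves it by at most $|y|$ times its maximum in total variation. Hence, for a constant $K$ and uniformly in $y$,
$$\mathrm{TV}(T_N,T_N+y)\le K|y|+o(1).$$
Let $\zeta$ be an independent standard normal vector. It follows that $\mathrm{TV}(T_N,T_N+\epsilon\zeta)\le K\epsilon E|\zeta|+o(1)$.

By the central limit theorem, the density of $T_N+\epsilon\zeta$ converges pointwise to that of $\mathcal N(0,\Omega_z+\epsilon^2I)$. By Scheffé's lemma, it converges in total variation. Now let $\epsilon\to0$. ∎

We next construct local sequences. Let $g(X,Z,Y)$ be bounded, with $E_{Q_1}g=0$ and with $E_{Q_1}(g\mid X,Z)=\bar g(X)$ free of $Z$. Given vectors $\eta$ and $\zeta_z$, and with $\epsilon=N^{-1/2}$, set
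$$dQ_{1,N}=(1+\epsilon g)\,dQ_1,\qquad dG_N\propto e^{\epsilon\eta^\top X}(1+\epsilon\bar g)\,dG,$$
$$Q_{z,N}(dx,dy)=G_N(dx)\,Q_z(dy\mid x)\big[1+\epsilon\zeta_z^\top\{v(y)-E_{Q_z}(v\mid x)\}\big].$$
Randomization is preserved, and $\omega_N\propto\omega e^{\epsilon\eta^\top X}$. So for large $N$ this is a local sequence in $\mathcal P$.

The rescaled shift of $Ev(Y)$ in arm $z$ tends to $\mathrm{Cov}_{Q_z}(v,\bar g+\eta^\top X)+E\{\mathrm{Var}(v\mid X)\}\zeta_z$. By Assumption 2.3(b), we can choose $\zeta_z$ to make this equal any prescribed vector $d_z$. Then
$$N^{1/2}(E_{Q_{z,N}}W-E_{Q_z}W)\to\delta_z=\big(\mathrm{Cov}_G(U,\bar g+\eta^\top X),\ d_z\big).\tag{6}$$

Below, $(g,\eta,(d_z)_z)$ depends linearly on a Euclidean parameter $h$, and we call the resulting sequence $P_{N,h}$. For $h$ in a bounded set, there is an $M$ such that $P_{N,h}\in B_N(P,M)$ for all large $N$.

By Lemma B.2, the law of the IPD and $(\xi_z)_z$ under $P_{N,h}$ is within $o(1)$ in total variation of
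$$\mathbb G_{N,h}=Q_{1,N}^{\otimes n_1}\otimes\bigotimes_z\mathcal N\big(\delta_z(h),\,\Omega_z/\rho_z\big).\tag{7}$$
When the perturbed densities are not all at least $1/2$, we put $P_{N,h}=P$. In (7) we replace $Q_{1,N}$ by $Q_1$ only when $\epsilon\sup|g|>1/2$. For each $h$, these conventions affect finitely many $N$.

By dominated convergence, the approximation also holds after averaging over any fixed prior on $h$. If the same $(g,\eta,(d_z)_z)$ is used at a twin, only $\Omega_z$ changes in (7), and its $U$-block remains $\Sigma$.

### B.4. Proof of Theorem 2.2

Let $\psi(x)=2\Phi(x/2)-1$. This is the largest standard normal probability of a set of Lebesgue measure $x$. The following lemma is an asymptotic form of the classical comparison of average length with average coverage (compare Pratt, 1961).

**Lemma B.3.** *Suppose that mutually absolutely continuous laws $\mathbb L_{N,t}$, $t\in\mathbb R$, satisfy*
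$$\log(d\mathbb L_{N,t}/d\mathbb L_{N,0})=t\Lambda_N-t^2/2+o_p(1),\qquad\Lambda_N\xrightarrow{d}\mathcal N(0,1),$$
*under $\mathbb L_{N,0}$. Let $J_N$ be closed intervals. Suppose that for each $t$ there are $t_N\to t$ with $\liminf_N\mathbb L_{N,t}(t_N\in J_N)\ge1-\alpha$. Then, for every $H>0$,*
$$\liminf_N\frac1{2H}\int_{-H}^HE_{N,t}\,\psi(|J_N|)\,dt\ge1-\alpha-\frac1H.$$

*Proof.* Take a subsequence attaining the lower limit. Take a further one along which $(\Lambda_N,\inf J_N,\sup J_N,|J_N|)$ converges in law under $t=0$ to some $(\Lambda,J^-,J^+,D)$. The last three coordinates may be infinite.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the vector converges under each $t$ to the same law tilted by $e^{t\Lambda-t^2/2}$. In that limit, $\Lambda\sim\mathcal N(t,1)$, and the conditional law of $(J^-,J^+,D)$ given $\Lambda$ is free of $t$.

The set $J=[J^-,J^+]\cap\mathbb R$ has measure at most $D$. By the portmanteau theorem, $\Pr_t(t\in J)\ge1-\alpha$.

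Put $f(x)=\int_{-H}^H\Phi'(x-t)\,dt$. Then
$$\int_{-H}^H1(t\in J)\,\Phi'(x-t)\,dt\le\min\{\psi(D),f(x)\}\le\psi(D)f(x)+f(x)\{1-f(x)\}.$$
Take expectations given $\Lambda=x$ and integrate over $x$. This gives
$$2H(1-\alpha)\le\int_{-H}^HE_t\,\psi(D)\,dt+\int f(1-f).$$
Since $\int f=2H$, we have $\int_{|x|\le H}(1-f)=\int_{|x|>H}f\le2/\sqrt{2\pi}<1$. Thus $\int f(1-f)<2$. Bounded convergence finishes the proof. ∎

From here on, $\epsilon(H)$ denotes a quantity that is free of $N$ and tends to zero as $H\to\infty$.

*Step 1: a least favorable direction at $P'$.* Let $a$ minimize $V(\cdot,C(P'))$ on $\mathcal A$, and let $\sigma=\sigma_{\rm eff}(P')>0$. Define $\phi_j$ as in Section B.2. Take $g=\phi_1$, so that $\bar g=\omega\{m-\theta-\gamma^\top(U-\nu)\}/\rho_1$.

Half the gradient of $V$ in $a_z$ is $\mathrm{Cov}_{Q_z'}(U,\phi_z)-\mathrm{Cov}_G(U,\bar g)$. The constraint is $\mathrm{Cov}_G(X,U)\sum_za_z=\mathrm{Cov}_G(X,m)$. There is therefore a single Lagrange multiplier $\eta$ such that
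$$\mathrm{Cov}_{Q_z'}(U,\phi_z)=\mathrm{Cov}_G(U,\bar g+\eta^\top X)\qquad\text{for all }z.\tag{8}$$

For $h=(t,u)$ with $u=(u_z)_z$, apply the construction of Section B.3 with
$$tg/\sigma,\qquad t\eta/\sigma,\qquad d_z=t\,\mathrm{Cov}_{Q_z'}(v,\phi_z)/\sigma+u_z.$$
Use these same choices at both $P$ and $P'$. Denote the results by $P_{N,h},\mathbb G_{N,h}$ and $P'_{N,h},\mathbb G'_{N,h}$.

Write $\phi_z=w_z^\top(W-EW)$. By (6) and (8),
$$\delta_z(h)=t\,\Omega_z'w_z/\sigma+(0,u_z).$$
For fixed $u$, the log likelihood ratio of $\mathbb G'_{N,(t,u)}$ to $\mathbb G'_{N,(0,u)}$ is $t\Lambda_N-t^2/2+o_p(1)$, where
$$\sigma\Lambda_N=N^{-1/2}\sum_{i=1}^{n_1}g_i+\sum_z\rho_zw_z^\top\{\xi_z-\delta_z(0,u)\}.$$
Here we used $\rho_1Eg^2+\sum_z\rho_zw_z^\top\Omega_z'w_z=\sigma^2$. The same identity shows that $\Lambda_N\xrightarrow{d}\mathcal N(0,1)$. By Lemma B.1,
$$N^{1/2}\{\Delta(P'_{N,h})-\Delta(P')\}\to t\sigma+r(u),\qquad r(u)=\sum_z\rho_zw_z^\top(0,u_z).$$

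*Step 2: average length near $P'$.* By validity at $P'$ and the approximation (7), Lemma B.3 applies for each $u$ to
$$J_N=\big[N^{1/2}\{I_N-\Delta(P')\}-r(u)\big]/\sigma.$$
Let $\Pi_H$ be the prior under which $t$ is uniform on $[-H,H]$ and, independently, $u\sim\mathcal N(0,H^2I)$. Fatou's lemma gives
$$\liminf_N\int E_{\mathbb G'_{N,h}}\psi(N^{1/2}|I_N|/\sigma)\,\Pi_H(dh)\ge1-\alpha-1/H.\tag{9}$$

*Step 3: transfer to $P$.* Fix $t$ and average $\mathbb G_{N,h}$ and $\mathbb G'_{N,h}$ over $u$. In both mixtures, the IPD and the $\xi_z$ are independent. The two mixtures have the same IPD law and the same means of $\xi_z$. The covariance matrices of $\xi_z$ are
$$\Omega_z/\rho_z+\mathrm{diag}(0,H^2I)\qquad\text{and}\qquad\Omega_z'/\rho_z+\mathrm{diag}(0,H^2I).$$
After dividing the $v$-coordinates by $H$, both tend to the nonsingular matrix $\mathrm{diag}(\Sigma/\rho_z,I)$. The mixtures are therefore within $\epsilon(H)$ in total variation, uniformly in $t$ and $N$.

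Thus (9) holds with $P_{N,h}$ in place of $\mathbb G'_{N,h}$, at a cost of $\epsilon(H)$. Restrict $\Pi_H$ to a bounded set of probability at least $1-1/H$. For all sufficiently large $M$, we obtain
$$\liminf_N\sup_{\tilde P\in B_N(P,M)}E_{\tilde P}\,\psi(N^{1/2}|I_N|/\sigma)\ge1-\alpha-\epsilon(H).$$
The function $\psi$ is concave on $[0,\infty)$ and bounded by one. So for large $M$,
$$\psi(x)\le1-\alpha+\Phi'(q)\{\min(x,M/\sigma)-2q\}.$$
Combining the last two displays, and letting $M\to\infty$ and then $H\to\infty$, gives $L(I,P)\ge2q\sigma$.

*Step 4: maximization over twins.* Every ingredient of (2) other than $C$ is shared by twins. The function $V$ is continuous, convex in $a$ and affine in $C$. The set $\mathcal A$ is convex, and $\mathcal C$ is compact and convex. Under these conditions, the minimax theorem of Sion (1958) gives
$$\max_{C\in\mathcal C}\min_{a\in\mathcal A}V(a,C)=\min_{a\in\mathcal A}\max_{C\in\mathcal C}V(a,C)=\sigma_*^2(P).$$
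The inner minimum on the left is quadratic, and hence continuous, in $C$. By Lemma 2.1, its maximum over $\mathcal C$ equals its supremum over twins. ∎

### B.5. Proofs of the Corollaries

*Corollary 2.1.* At $a=(\gamma_0,0)$, expression (2) equals $\sigma^2_{\rm ctl}$ for every $C$. The estimates of $\gamma_0$ and $\sigma_{\rm ctl}$ are consistent by the argument of Section B.2. Theorem 2.1 then gives exactness.

The feasible directions at this point are $(d+y,-y)$, where $\gamma_0+d\in\Gamma$ and $y$ is arbitrary. By the definition of $\gamma_0$, the one-sided derivative of $\bar V$ in such a direction is
$$2y^\top\Sigma\gamma_0/\rho_0+2k_2(y)/\rho_2.$$
By convexity, the point is optimal if and only if this is nonnegative for every $y$. That is the support function criterion for (4). ∎

*Corollary 2.2.* Here $\bar V(a)=A(\beta)/\rho_1+\sum_z(t_z+|c_z|s_z)^2/\rho_z$, where $t_z=\|a_z\|$. The constraint $\sum_za_z=\beta$ implies $\sum_zt_z\ge b$. Conversely, any nonnegative $t_z$ with sum $b$ are realized by $a_z=t_z\beta/b$.

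The optimality conditions on this simplex are $(t_z+|c_z|s_z)/\rho_z\ge x_*$, with equality when $t_z>0$. These give the stated solution. ∎

*Corollary 2.3.* Put $\beta_2=\Sigma^{-1}C_2$. Completing the square in (2) gives
$$\sigma^2_{\rm eff}=\frac{A(\beta)}{\rho_1}+\frac{s_2^2-\|\beta_2\|^2}{\rho_2}+\frac{\|\beta-\beta_2\|^2}{\rho},$$
with minimizer $a_0=\rho_0(\beta-\beta_2)/\rho$. At $\beta_2=\kappa\beta$, the value is $\sigma^2(\kappa)$ and $a_2=\lambda_2\beta$.

For this $a$, the variance (2) depends on $C$ only through $\beta^\top C_2$. It is nonincreasing in that quantity because $\lambda_2\ge0$. This proves validity on $\mathcal P_\kappa$.

For the lower bound, (5) supplies twins with covariance $(1-\epsilon)\kappa\Sigma\beta+\epsilon C_2$ in arm 2. These twins belong to $\mathcal P_\kappa$. Apply the first part of Theorem 2.2 and let $\epsilon\to0$. ∎

### B.6. Proof of Theorem 2.3

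In these designs every $c_z$ is nonzero. By Lemma 2.1, for all small $|t|$ there is a twin $P^t$ with $C_z=t\rho_z\Sigma\beta/c_z$.

At $P$ and at each $P^t$, use the construction of Section B.3 with $h=(u,(d_z)_z)$, $g=0$ and $\eta=\Sigma^{-1}u$. The IPD law is then $Q_1$ throughout, and $\delta_z(h)=(u,d_z)$. Write $Y=y_0+y_1^\top v(Y)$. By Lemma B.1, the rescaled change in the target converges at every twin to
$$\dot\Delta(h)=\beta^\top u-\sum_zc_z\,y_1^\top d_z.$$

Split $\xi_z=(\xi_z^U,\xi_z^v)$, and define
$$\hat h=\Big(\sum_z\rho_z\xi_z^U/\rho,\ (\xi_z^v)_z\Big),\qquad D=\xi_2^U-\xi_0^U,\qquad e=\dot\Delta(h-\hat h).$$
The vector $D$ is omitted if there is only one arm. The pair $(\hat h,D)$ determines $(\xi_z)_z$. Under (7), $(\hat h-h,D)$ is centered normal with a law free of $h$.

At $P^t$, we have $\mathrm{Cov}(\xi_z^U,e)=(t-1/\rho)\Sigma\beta$ for each $z$. Hence $e$ is independent of $D$. Its variance is
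$$\tau_t^2=\frac{b^2}{\rho}-2tb^2+\sum_z\frac{c_z^2s_z^2}{\rho_z}.$$
Since $b>0$, the values $\tau_t$ fill a nondegenerate interval.

Now draw $h\sim\mathcal N(0,H^2I)$. As $H\to\infty$, the covariance matrix of $(\hat h/H,D,e)$ tends to a nonsingular block-diagonal matrix. For each $t$, the joint law of the IPD, $\hat h$, $D$ and $e$ is therefore within $\epsilon(H)$ in total variation of a *reference law*. Under the reference law these four components are independent, $\hat h\sim\mathcal N(0,H^2I)$, and $e\sim\mathcal N(0,\tau_t^2)$.

The reference law of the first three components does not depend on $t$. By the same argument, it also approximates their law at $P$.

Let $J_N=N^{1/2}\{I_N-\Delta(P)\}-\dot\Delta(\hat h)$, which is a function of the first three components. Let $p_{N,H}(x)$ be the reference probability that $x\in J_N$.

Coverage at $P^t_{N,h}$ is the event $e+r_N(h)\in J_N$, where $r_N(h)\to0$ for each $h$. Under the reference law, $e$ is independent of $J_N$ and has a bounded density. It therefore lies within $\delta$ of an endpoint of $J_N$ with probability $O(\delta)$. Exactness and dominated convergence now give, for each $t$,
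$$\limsup_N\Big|\int p_{N,H}(x)\frac{\Phi'(x/\tau_t)}{\tau_t}\,dx-(1-\alpha)\Big|\le\epsilon(H).\tag{10}$$

Suppose that $L=L(I,P)<\infty$. For each integer $H$, choose $M\ge H$ such that $B_N(P,M)$ eventually contains $P_{N,h}$ for all $h$ in a set of prior probability at least $1-1/H$. Along some subsequence in $N$,
$$\sup_{\tilde P\in B_N(P,M)}E_{\tilde P}\min(N^{1/2}|I_N|,M)\le L+1.$$
Along this subsequence, Markov's inequality shows that for $0<K<H$ the reference probability of $|J_N|>K$ is at most
$$(L+1)/K+\epsilon(H)+o(1).\tag{11}$$

Take a weak-* limit $p_H$ of $p_{N,H}$ in $L^\infty(\mathbb R)$ along a further subsequence. Then take a subsequential weak-* limit $p$ of $p_H$ as $H\to\infty$. Define
$$f(\tau)=\int p(x)\frac{\Phi'(x/\tau)}{\tau}\,dx,\qquad\tau>0.$$
Because $p$ is bounded, $f$ is real-analytic. By (10), $f(\tau_t)=1-\alpha$ for all small $|t|$. Hence $f\equiv1-\alpha$.

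On the other hand, (11) gives $f(\tau)\le K/\tau+(L+1)/K$ for every $K>0$. So $f(\tau)\to0$ as $\tau\to\infty$, which is a contradiction. ∎
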